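# Circulant Preconditioners for Hermitian Toeplitz Systems: Convergence Bounds Free of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the preconditioned conjugate gradient method, in exact arithmetic, for Toeplitz systems $A_nx=b$ generated by any nonnegative integrable function $f\not\equiv0$. Let $\rho_0\ge\rho_1\ge\cdots$ be the canonical correlations of past and future for $f$. We prove that for every $n$ there exists a positive definite circulant preconditioner for which $k$ steps multiply the error by at most $6000^k\prod_{j<k}\rho_{\lfloor j/60\rfloor}$. For each $f$, the underlying eigenvalue estimate is best possible among Hermitian circulants as $n\to\infty$, up to absolute constants in value and index. If $f=|p|^2e^g$, with $p$ a polynomial of degree $d$ and $L=\|g^{(l+1)}\|_{L^1}<\infty$, $l\ge1$, the factor is at most $(c\Lambda/k)^{(l+1)k}$, where $\Lambda=d+L+L^{1/(l+1)}$ and $c$ depends on $l$ alone. We give no fast construction of this circulant. However, the last bound also holds for an explicit randomly shifted circulant, with probability $9/10$ for each $n$ and $k$, and for Strang's circulant when $d=0$ and $n$ is large.

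**Abbreviated Title.** Bounds Free of the Condition Number

**Key words.** Toeplitz matrix, circulant preconditioner, superlinear convergence, canonical correlation, rational approximation

**AMS(MOS) subject classifications.** 65F08, 65F10, 15B05, 41A20

## 1. Introduction.

This paper is concerned with how fast conjugate gradients can solve a Hermitian positive definite Toeplitz system $A_nx=b$ when the preconditioner is a circulant. The method goes back to Strang [17] and costs $O(n\log n)$ operations per step; see [3] for a survey. R. Chan and Strang [4] analyzed the real symmetric case through a limiting Toeplitz–Hankel eigenvalue problem. R. Chan [2] then treated Hermitian matrices. For a positive generating function $f$ with $f^{(l+1)}\in L^1$, $l\ge1$, his Theorem 3 states that Strang's circulant $S_n$ gives

$$\|e_{2q}\|\le\frac{c^q}{((q-1)!)^{2l}}\|e_0\|\qquad\text{for large }n, \tag{1}$$

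where $e_k$ is the error after $k$ steps, measured in the energy norm, and $c$ depends on $f$ and $l$.

R. Chan and Yeung proved clustering of the spectrum for positive continuous $f$ with T. Chan's circulant [5]. They also obtained the rate $\prod_{k=2}^q(c\log^2k/k^{2\alpha})$ for $S_n$ when $f$ is positive with Hölder smoothness $\alpha$ [6]. Rational generating functions were studied by Trefethen [19] and by Ku and Kuo [11]. For zeros of even order, Potts and Steidl [16] obtained clustering by sampling $f$ on a shifted grid, and R. Chan, Yip and Ng [7] obtained linear convergence from generalized Jackson kernels. Oseledets and Tyrtyshnikov [12] viewed the choice of preconditioner as circulant plus low rank approximation.

The bounds in [2] and [6] deteriorate with $f_{\max}/f_{\min}$. For $f=e^{\beta\cos\theta}$, for example, the constant produced by the proof of (1) gives no information until $q$ is exponentially large in $\beta$. We know of no earlier superlinear bound that applies to every generating function and every order with absolute constants.

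We prove such a bound here. In §2 we show that, for every nonnegative integrable $f\not\equiv0$ and every $n$, one circulant $C_n$ controls all the eigenvalues of the preconditioned matrix in terms of the canonical correlations of $f$. In §3 we deduce the convergence rate and express it through the smoothness of $\log f$, with polynomial zeros allowed. For the example above, the bound becomes effective after $O(\beta)$ steps.

The circulant $C_n$ comes from semidefinite feasibility problems and is not cheap to form. In §4 we therefore recover the rates for smooth functions with explicit preconditioners. In particular, under the hypotheses of (1) and for the same $S_n$, we replace the exponent $l$ by $l+1$ and the constant by one that depends only on $l$ and $\|(\log f)^{(l+1)}\|_{L^1}$. In §5 we show that, as $n\to\infty$, no Hermitian circulant improves on the eigenvalue estimate of §2 by more than absolute constants in value and index. Arithmetic is exact throughout, and we have not tried to optimize the constants.

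## 2. The Spectrum under a Suitable Circulant.

Let $f\ge0$ be integrable on $[0,2\pi)$ and not almost everywhere zero. Put

$$a_k=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-\mathrm ik\theta}d\theta,\qquad A_n=(a_{i-j})_{i,j=0}^{n-1},\qquad \langle u,v\rangle=\frac1{2\pi}\int_0^{2\pi}u\bar v f\,d\theta .$$

We identify $x\in\mathbb C^n$ with the polynomial $\sum x_kz^k$, where $z=e^{\mathrm i\theta}$. Then $\|x\|^2=\langle x,x\rangle=x^*A_nx$, and $A_n$ is positive definite. With $\theta_r=2\pi r/n$ and $z_r=e^{\mathrm i\theta_r}$, the Hermitian circulants are exactly the matrices $K$ of the form

$$x^*Kx=\frac1n\sum_{r=0}^{n-1}\kappa_r|x(z_r)|^2,$$

where the real numbers $\kappa_r$ are the eigenvalues of $K$.

Singular values $s_0\ge s_1\ge\cdots$ are numbered from zero and padded with zeros. For Hermitian $C$ we set

$$\delta_j(C)=s_j\big(A_n^{-1/2}CA_n^{-1/2}-I\big).$$

These are the numbers $|1/\lambda-1|$, in decreasing order, as $\lambda$ runs over the eigenvalues of $C^{-1}A_n$ when $C$ is invertible. By the minimax theorem,

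$$|x^*(C-A_n)x|\le\epsilon\|x\|^2\ \text{ on a subspace of codimension at most }j\quad\Longrightarrow\quad\delta_{2j}(C)\le\epsilon. \tag{2}$$

Next write

$$A_{2N}=\begin{pmatrix}A_N&G_N^*\\G_N&A_N\end{pmatrix},\qquad\rho_j^{(N)}=s_j\big(A_N^{-1/2}G_NA_N^{-1/2}\big).$$

Take any $2N$ consecutive powers of $z$, and let $\mathcal X$ and $\mathcal Y$ be the spans of the lower and upper halves, in either order. Then $\rho_j^{(N)}$ is the least $\rho$ such that

$$|\langle u,v\rangle|\le\rho\|u\|\,\|v\| \tag{3}$$

for all $v\in\mathcal Y$ and all $u$ in some subspace of $\mathcal X$ of codimension at most $j$. Hence $\rho_j^{(N)}$ increases with $N$ to a limit $\rho_j\le1$. The $\rho_j$ are the *canonical correlations of past and future* of a stationary process with spectral density $f$; see [10] and [14].

**Theorem 1.** *Let $f\ge0$ be integrable and not almost everywhere zero. For every $n\ge1$ there is a Hermitian positive definite circulant $C_n$ such that all eigenvalues of $C_n^{-1}A_n$ are at least $1/49$ and*

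$$\delta_j(C_n)\le2000\,\rho^{(3n)}_{\lfloor j/60\rfloor}\le2000\,\rho_{\lfloor j/60\rfloor},\qquad\forall j\ge0. \tag{4}$$

The proof uses two lemmas. The idea of obtaining an invariant inner product from an inequality for vector-valued functions is familiar from similarity theory; compare Paulsen [13].

Let $\xi$ and $\eta$ be polynomials of degree less than $n$ with values in $\mathbb C^n$. We call them *matched* if $\xi(z_r)$ and $\eta(z_r)$ have the same Euclidean length for every $r$. For a Hermitian matrix $Q$ we write $Q[\xi]=\sum_\nu\xi_\nu^*Q\xi_\nu$, summed over the scalar components $\xi_\nu$ of $\xi$. The inner product is extended to vector-valued functions in the same way.

**Lemma 1.** *Let $P,Q$ be Hermitian and let $\mathcal V$ be a subspace of $\mathbb C^n$. Suppose $P[\eta]\le Q[\xi]$ for all matched $\xi,\eta$ with components in $\mathcal V$. Then some Hermitian circulant $K$ satisfies $P\le K\le Q$ on $\mathcal V$.*

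**Proof:** Regard all matrices as forms on $\mathcal V$. Consider the convex cone of pairs $(K+Y,-K+Y')$, where $K$ is a Hermitian circulant and $Y,Y'\ge0$. It is closed, because the sum of the two entries bounds $Y$ and $Y'$. We must show that it contains $(Q,-P)$.

If it does not, some linear functional is nonnegative on the cone and negative at $(Q,-P)$. Represent this functional, through the trace, by Hermitian operators $X,X'$ on $\mathcal V$. Varying $Y$ and $Y'$ shows that $X,X'\ge0$. Thus $X=\sum_{\nu=1}^n\xi_\nu\xi_\nu^*$ and $X'=\sum_{\nu=1}^n\eta_\nu\eta_\nu^*$ with $\xi_\nu,\eta_\nu\in\mathcal V$. Varying $K$ gives $K[\xi]=K[\eta]$ for every Hermitian circulant, so $\xi$ and $\eta$ are matched. But $Q[\xi]-P[\eta]<0$, a contradiction. $\square$

Let $\mathcal E$ be the span of the powers $z^k$ with $-2n\le k<0$ or $n\le k<3n$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$ for $\langle\cdot,\cdot\rangle$. Denote by $\sigma_0\ge\sigma_1\ge\cdots$ the singular values of the restriction of $\Pi$ to $(\mathbb C^n,\|\cdot\|)$. There are nested subspaces $\mathbb C^n=\mathcal V_0\supseteq\mathcal V_1\supseteq\cdots$ such that $\mathcal V_j$ has codimension at most $j$ and $\|\Pi x\|\le\sigma_j\|x\|$ on $\mathcal V_j$. Define $B$ by $x^*Bx=\|x-\Pi x\|^2$. It is positive definite, since no nonzero $x\in\mathbb C^n$ lies in $\mathcal E$.

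**Lemma 2.** *There are Hermitian circulants $H$ and $K_0,K_1,\dots$ such that*

$$B\le H\le9A_n,\qquad\text{and}\qquad(1-4\sigma_j)A_n\le K_j\le(1+4\sigma_j)A_n\ \text{ on }\mathcal V_j.$$

**Proof:** Let $F(\theta)=\sum_{|k|<n}(1-|k|/n)e^{\mathrm ik\theta}\ge0$ be the Fejér kernel. The de la Vallée Poussin kernel $W=(1+2\cos n\theta)F$ is real and has degree less than $2n$. Its Fourier coefficients equal $1$ for $|k|\le n$, and

$$\frac1n\sum_r|W(\theta-\theta_r)|\le\frac3n\sum_rF(\theta-\theta_r)=3.$$

Given matched $\xi$ and $\eta$, choose unitary matrices $U_r$ with $U_r\xi(z_r)=\eta(z_r)$, and put

$$\Phi(\theta)=\frac1n\sum_rW(\theta-\theta_r)U_r.$$

Then $\|\Phi(\theta)\|_2\le3$ for all $\theta$. For $0\le k<n$, the $k$-th Fourier coefficient of $\Phi\xi$ is $\frac1n\sum_rz_r^{-k}U_r\xi(z_r)$, which is the $k$-th coefficient of $\eta$. The same argument applies to $\Phi^*\eta$. Hence

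$$\Phi\xi=\eta+w,\qquad\Phi^*\eta=\xi+w',$$

where the components of $w$ and $w'$ lie in $\mathcal E$.

It follows first that $B[\eta]\le\|\Phi\xi\|^2\le9\|\xi\|^2$, and Lemma 1 gives $H$.

Now suppose that the components of $\xi$ and $\eta$ lie in $\mathcal V_j$. The identity $\langle\Phi\xi,\eta\rangle=\langle\xi,\Phi^*\eta\rangle$ becomes

$$\|\eta\|^2-\|\xi\|^2=\langle\Pi\xi,w'\rangle-\langle w,\Pi\eta\rangle.$$

Since $\|w\|\le3\|\xi\|+\|\eta\|$ and $\|w'\|\le3\|\eta\|+\|\xi\|$, the right side has modulus at most $4\sigma_j(\|\xi\|^2+\|\eta\|^2)$. Thus $(1-4\sigma_j)\|\eta\|^2\le(1+4\sigma_j)\|\xi\|^2$, and Lemma 1 gives $K_j$. $\square$

**Proof of Theorem 1:** We merge the circulants of Lemma 2 one eigenvalue at a time.

Select indices $j_0<j_1<\cdots$ from the numbers $0,1,3,7,15,\dots$ as follows, writing $\epsilon_i=\sigma_{j_i}$. Let $j_0$ be the first with $\sigma_{j_0}\le1/20$. Let $j_{i+1}$ be the first after $j_i$ with $\sigma_{j_{i+1}}\le\epsilon_i/2$. Stop when $\epsilon_i=0$. By Lemma 2,

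$$e^{-5\epsilon_i}A_n\le K_{j_i}\le e^{5\epsilon_i}A_n\quad\text{on }\mathcal V_{j_i}. \tag{5}$$

On $\mathcal V_{j_0}$ we have $B\ge(1-\epsilon_0^2)A_n$, so $0<K_{j_0}\le2H$ there. For $i\ge1$, (5) gives

$$e^{-10\epsilon_{i-1}}K_{j_{i-1}}\le K_{j_i}\le e^{10\epsilon_{i-1}}K_{j_{i-1}}\quad\text{on }\mathcal V_{j_i}.$$

Let $h_r$ and $\kappa_{i,r}$ be the eigenvalues of $H$ and $K_{j_i}$. We say that the frequency $r$ passes test $0$ if $0<\kappa_{0,r}\le2h_r$, and that it passes test $i\ge1$ if

$$e^{-10\epsilon_{i-1}}\kappa_{i-1,r}\le\kappa_{i,r}\le e^{10\epsilon_{i-1}}\kappa_{i-1,r}.$$

Each test consists of two inequalities, and the corresponding inequalities between circulants hold on a subspace of codimension at most $j_i$. By the minimax theorem, at most $2j_i$ frequencies fail test $i$.

Define the eigenvalues $\gamma_r$ of $C_n$ as follows. If $r$ fails test $0$, put $\gamma_r=h_r$. Otherwise put $\gamma_r=\kappa_{i,r}$, where $i$ is the largest index such that $r$ passes tests $0,\dots,i$. All the $\gamma_r$ are positive. Since the $\epsilon_i$ at least halve at each step,

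$$|\log(\gamma_r/\kappa_{i,r})|\le20\epsilon_i\quad\text{whenever }r\text{ passes tests }0,\dots,i. \tag{6}$$

In particular $\gamma_r\le2e\,h_r$ for all $r$. Hence $0<C_n\le18e\,A_n\le49A_n$, which is the first assertion.

We claim that

$$\delta_{20j}(C_n)\le1000\,\sigma_j,\qquad\forall j\ge0. \tag{7}$$

If $\sigma_j>1/20$, this follows from $\delta_0(C_n)\le48$. Otherwise let $j'$ be the least number of the form $2^a-1$ with $j'\ge j$, so that $j_0\le j'\le2j$. Let $i$ be the last index with $j_i\le j'$. The selection rule gives $\epsilon_i\le2\sigma_{j'}\le2\sigma_j$.

At most $2(j_0+\cdots+j_i)\le4j'\le8j$ frequencies fail one of the tests $0,\dots,i$. The vectors $x\in\mathcal V_{j_i}$ with $x(z_r)=0$ at all these frequencies form a subspace of codimension at most $10j$. On it, (5) and (6) give $e^{-25\epsilon_i}A_n\le C_n\le e^{25\epsilon_i}A_n$. As $25\epsilon_i\le5/4$, we have $e^{25\epsilon_i}-1\le50\epsilon_i\le100\sigma_j$. Now (7) follows from (2).

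It remains to show that $\sigma_{3j}\le2\rho$, where $\rho=\rho_j^{(3n)}$. We may assume $\rho\le1/2$. Write $w\in\mathcal E$ as $u+v$, with $u$ containing the negative powers and $v$ the others. Applying (3) at each end of $\{0,\dots,n-1\}$, we get

$$|\langle x,w\rangle|\le\rho\|x\|(\|u\|+\|v\|)$$

for all $w\in\mathcal E$ and all $x$ in a subspace of $\mathbb C^n$ of codimension at most $2j$. Applying (3) to $u$ and $v$, we get

$$\|w\|^2\ge(1-\rho)(\|u\|^2+\|v\|^2)\ge\tfrac14(\|u\|+\|v\|)^2$$

on a subspace $\mathcal E'\subseteq\mathcal E$ of codimension at most $j$. At most $j$ further linear conditions on $x$ ensure that $\Pi x\in\mathcal E'$. Taking $w=\Pi x$ then gives $\|\Pi x\|\le2\rho\|x\|$. Thus $\sigma_{3j}\le2\rho$, and (4) follows from (7). $\square$

## 3. The Rate of Superlinear Convergence.

As in [2], we use a polynomial that vanishes at the outlying eigenvalues; see also Winther [20]. Working with $1/\lambda$ removes the need for an upper bound on the spectrum.

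**Lemma 3.** *For any Hermitian positive definite preconditioner $C$,*

$$\|e_k\|\le\prod_{j=0}^{k-1}\big(3\delta_j(C)\big)\,\|e_0\|,\qquad\forall k\ge1.$$

**Proof:** We may assume $k<n$, since otherwise $e_k=0$. If $\delta_{k-1}\ge1/3$, the claim follows from $\|e_k\|\le\|e_0\|$. Otherwise number the eigenvalues $\mu_j$ of $A_n^{-1}C$ so that $|\mu_j-1|=\delta_j$, and let $P(\lambda)=\prod_{j<k}(1-\mu_j\lambda)$. Then $P(0)=1$, so $\|e_k\|\le\max_i|P(1/\mu_i)|\,\|e_0\|$. For $i<k$ this value of $P$ is zero. For $j<k\le i$ we have $\mu_i\ge2/3$ and $|\mu_i-\mu_j|\le2\delta_j$, so $|1-\mu_j/\mu_i|\le3\delta_j$. $\square$

Theorem 1 and Lemma 3 give our main result.

**Theorem 2.** *Let $f\ge0$ be integrable and not almost everywhere zero. For all $n,k\ge1$, every right-hand side and every initial guess, the circulant $C_n$ of Theorem 1 gives*

$$\|e_k\|\le6000^k\prod_{j=0}^{k-1}\rho_{\lfloor j/60\rfloor}\;\|e_0\|. \tag{8}$$

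So convergence is superlinear, uniformly in $n$, whenever $\rho_j\to0$. By the theorem of Helson and Sarason [9], this includes every $f=|p|^2e^{u+\tilde v}$, where $p$ is a nonzero polynomial, $u$ and $v$ are real and continuous, and $\tilde v$ is the conjugate function.

We now estimate $\rho_j$ from smoothness. The connection between canonical correlations and rational approximation is classical [14]; our concern is the size of the constants. A function *of order $m$* will mean a rational function of $z$ that is real and finite on $|z|=1$ and has at most $m$ poles in $|z|<1$, counted with multiplicity. Orders add under sums and products, and functions of order $0$ are constant.

For $\alpha>0$ we write $g\in\mathcal R(\alpha,L)$ if $g$ is real and for every $m\ge1$ there is a function $g_m$ of order $m-1$ with $\|g-g_m\|_\infty\le Lm^{-\alpha}$. From here on, $c,c_1,c_2$ denote constants that depend only on $\alpha$ or $l$, and $c$ may change from line to line. Two examples for real periodic $g$ are the following.

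(a) If $g^{(l)}$ is Lipschitz of order $\alpha-l\in(0,1]$ with constant $M$, then $g\in\mathcal R(\alpha,cM)$. This is Jackson's theorem [8].

(b) If $l\ge1$, $g^{(l-1)}$ is absolutely continuous and $g^{(l)}$ has total variation $V$, then $g\in\mathcal R(l+1,cV)$.

For (b) we use the theorem of Popov [15]: a function on $[-1,1]$ with these properties can be approximated uniformly to within $cVm^{-l-1}$ by a rational function of degree $m\ge l$. To pass to the circle, subtract the mean of $g$, so that $g,\dots,g^{(l)}$ are bounded by $cV$. Split $g$ by fixed smooth cutoffs into a part that vanishes near $0$ and $\pi$ and a part that vanishes near $\pm\pi/2$. The first equals $\phi(\cos\theta)+\psi(\cos\theta)\sin\theta$, where $\phi^{(l)}$ and $\psi^{(l)}$ have variation at most $cV$. The second has the same form after a rotation. Popov's theorem gives an approximant of order $4m+2$, and a constant serves for the smaller orders.

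**Theorem 3.** *Let $f=|p|^2e^g$, where $p$ is a nonzero polynomial in $z$ of degree $d$ and $g\in\mathcal R(\alpha,L)$. Put*

$$\Lambda=\begin{cases}d+L+L^{1/\alpha}&\alpha\ne1,\\ d+L\log_2(2+L)&\alpha=1.\end{cases}$$

*Then, with $c$ depending only on $\alpha$,*

$$\rho_j\le\Big(\frac{c\Lambda}{j+1}\Big)^\alpha,\qquad\forall j\ge0, \tag{9}$$

*and for all $n,k\ge1$ the circulant $C_n$ gives*

$$\|e_k\|\le\Big(\frac{c\Lambda}{k}\Big)^{\alpha k}\|e_0\|. \tag{10}$$

**Proof:** We first show that

$$R\text{ of order }j,\quad e^{-\tau}f\le R\le e^\tau f\quad\Longrightarrow\quad\rho_j\le\tau. \tag{11}$$

Let $u$ be a polynomial that vanishes at the poles of $R$ in the disc, with multiplicity. This imposes at most $j$ conditions. If $v$ is a combination of negative powers of $z$, then $u\bar vR$ extends analytically to the closed disc and vanishes at $0$, so its integral over the circle is zero. Since $|f-R/\cosh\tau|\le f\tanh\tau$, we obtain $|\langle u,v\rangle|\le\tau\|u\|\,\|v\|$. This proves (11).

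Let $m=2^I$ be such that $\epsilon=(1+2^\alpha)Lm^{-\alpha}\le1/2$. For $1\le i\le I$, the function $u_i=g_{2^i}-g_{2^{i-1}}$ has order $2^{i+1}$, and $\|u_i\|_\infty\le M_i=\epsilon2^{(I-i)\alpha}$. Let $T_i$ be the sum of the first

$$\nu_i=\lceil15M_i+(\alpha+1)(I-i)\rceil+4$$

terms of the exponential series. For $|x|\le M_i$,

$$|e^{-x}T_i(x)-1|\le\frac{e^{M_i}M_i^{\nu_i}}{\nu_i!}\le\Big(\frac{e^2M_i}{\nu_i}\Big)^{\nu_i}\le e^2M_i2^{1-\nu_i}\le\epsilon2^{i-I}.$$

Hence $T_i(u_i)>0$ and $|\log T_i(u_i)-u_i|\le2\epsilon2^{i-I}$. The function

$$R=|p|^2e^{g_1}\prod_{i=1}^IT_i(u_i)$$

therefore satisfies $e^{-5\epsilon}f\le R\le e^{5\epsilon}f$. Its order is at most

$$d+\sum_{i=1}^I2^{i+1}\nu_i\le d+c\Big(m+L\sum_{i=1}^I2^{i(1-\alpha)}\Big)\le c_1(\Lambda+m),$$

with $c_1\ge1$. The last step is immediate for $\alpha>1$. For $\alpha<1$ it uses $Lm^{1-\alpha}\le m$, and for $\alpha=1$ it uses $LI\le m+L\log_2(2+L)$.

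To prove (9), take $c$ large. If $j+1\le c\Lambda$ there is nothing to prove, so assume $j+1>c\Lambda$. If $j\ge2c_1$, choose $m=2^I$ with $j/(4c_1)<m\le j/(2c_1)$. Then $c_1(\Lambda+m)\le j$ and

$$\epsilon\le(1+2^\alpha)\Big(\frac{8c_1\Lambda}{j+1}\Big)^\alpha\le\frac12,$$

so (11) gives (9). If $j<2c_1$, we still have $j\ge d$. Then (11) with $R=|p|^2e^{g_1}$ gives $\rho_j\le L\le\Lambda^\alpha$, which again implies (9).

Finally, (10) follows from (8), (9), and the inequalities $\lfloor j/60\rfloor+1\ge(j+1)/60$ and $k!\ge(k/e)^k$. $\square$

The bound (10) does not involve the location or the multiplicity of the zeros of $p$. Example (b) gives the rate stated in the abstract.

## 4. Two Explicit Preconditioners.

For $t\in[0,2\pi)$ define $\Omega_n(t)$ by

$$x^*\Omega_n(t)x=\frac1n\sum_{r=0}^{n-1}f(\theta_r+t/n)\,\big|x(e^{\mathrm it/n}z_r)\big|^2.$$

This is the shifted-grid preconditioner of Potts and Steidl [16]. It is a circulant conjugated by a diagonal unitary matrix. It is formed from $n$ values of $f$ and applied by the Fast Fourier Transform. We choose the shift at random.

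**Theorem 4.** *Let $f$ be integrable and positive almost everywhere, and suppose that $\rho_j\le(\Lambda/(j+1))^\alpha$ for all $j\ge0$, where $\Lambda,\alpha>0$. Fix $n,k\ge1$, and let $t$ be uniform on $[0,2\pi)$. With probability at least $9/10$, the preconditioner $\Omega_n(t)$ gives (10) for all right-hand sides and initial guesses, with $c$ depending only on $\alpha$.*

By (9), this covers all the functions of Theorem 3.

**Proof:** Almost surely $\Omega_n(t)$ is positive definite. A change of variable shows that the $\nu$-th Fourier coefficient of $t\mapsto\Omega_n(t)$ is the matrix $(a_{i-j+\nu n})$. Thus $A_{Mn}$ is the block Toeplitz matrix, with $M$ block rows, generated by $\Omega_n(t)$.

We use the block Szegő theorem of Tilli [18]. If $\Psi(t)$ is an integrable Hermitian matrix function and $\phi$ is continuous with compact support, then $M^{-1}\sum\phi(\lambda)$, summed over the eigenvalues of the $M$-th block Toeplitz matrix of $\Psi$, tends to the mean of $\operatorname{tr}\phi(\Psi(t))$. We take $\Psi=A_n^{-1/2}\Omega_nA_n^{-1/2}$.

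Let $M=2^I$, and let $D_i$ be the block diagonal matrix of order $Mn$ with blocks $A_{2^in}$, so that $D_I=A_{Mn}$. Fix $u>0$ and put $j_i=\lfloor u(3/2)^i\rfloor$. Applying (3) in each block of $D_{i+1}$, we find that

$$(1-\rho_{j_i})D_i\le D_{i+1}\le(1+\rho_{j_i})D_i$$

on a subspace of codimension at most $j_iM2^{-i-1}$. These codimensions sum to at most $2uM$. So at most $4uM$ eigenvalues of $D_0^{-1}A_{Mn}$ differ from $1$ by more than

$$\tau(u)=\prod_{i\ge0}(1+\rho_{j_i})-1.$$

Let $N(\tau)$ count the indices $j$ with $\delta_j(\Omega_n(t))>\tau$. Approximate the indicator of the open set $\{|\lambda-1|>\tau(u)\}$ from below by functions $\phi$ and let $M\to\infty$. This gives $\mathbb E\,N(\tau(u))\le4u$.

We have $\rho_{j_i}\le\min\{1,(\Lambda/u)^\alpha(2/3)^{i\alpha}\}$. For $u\ge\Lambda$ it follows that $\tau(u)\le c_2(\Lambda/u)^\alpha$. For $u\le\Lambda$, at most $1+\log_{3/2}(\Lambda/u)$ indices satisfy $u(3/2)^i<\Lambda$, and each contributes a factor at most $2$. Hence $\tau(u)\le c_2(\Lambda/u)^2$. Therefore

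$$\mathbb E\,N(\tau)\le\begin{cases}4\Lambda(c_2/\tau)^{1/\alpha}&0<\tau\le c_2,\\4\Lambda(c_2/\tau)^{1/2}&\tau\ge c_2.\end{cases}$$

We may assume $k\ge\Lambda$. Put $\epsilon=c_2(\Lambda/k)^\alpha$ and $Y=\sum_j\log^+(\delta_j/\epsilon)$. Then

$$\mathbb E\,Y=\int_\epsilon^\infty\mathbb E\,N(\tau)\frac{d\tau}\tau\le4\alpha k+8\Lambda\le(4\alpha+8)k.$$

By Markov's inequality, $Y\le10(4\alpha+8)k$ with probability at least $9/10$. Lemma 3 gives $\|e_k\|\le(3\epsilon)^ke^Y\|e_0\|$, and (10) follows. $\square$

We return to Strang's circulant $S_n$. Its first column has entries $a_k$ for $k<n/2$ and $a_{k-n}$ for $k>n/2$, and the average of the two for $k=n/2$. We write $S_n[h]$, $A_n[h]$ and $\Omega_n[h]$ for the matrices $S_n$, $A_n$ and $\Omega_n(0)$ generated by a real function $h$.

**Lemma 4.** *If $l\ge1$, $h^{(l)}$ is absolutely continuous and $V=\|h^{(l+1)}\|_{L^1}$, then*

$$s_j(S_n[h]-A_n[h])\le cV(j+1)^{-l-1},\qquad\forall n\ge1,\ j\ge0.$$

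**Proof:** Write $h=h_1+h_2$, where $h_1$ is a de la Vallée Poussin mean of degree less than $n/2$ with $\|h_1^{(l+1)}\|_{L^1}\le3V$ and $\|h_2\|_{L^1}\le cVn^{-l-1}$; see [8]. Since $s_{i+j}(X+Y)\le s_i(X)+s_j(Y)$, we may treat the two parts separately.

For the first part, $S_n[h_1]=\Omega_n[h_1]$. If $R$ has order $m$, then $\hat R(-k)=u^TJ^{k-1}v$ for $k\ge1$, where $u,v\in\mathbb C^m$ and $J$ is an $m$ by $m$ matrix of spectral radius less than $1$. The entries of $\Omega_n[R]-A_n[R]$ are $\sum_{\nu\ne0}\hat R(i-j+\nu n)$. The terms with $\nu<0$ sum to $u^TJ^j(I-J^n)^{-1}J^{n-1-i}v$, which defines a matrix of rank at most $m$. The terms with $\nu>0$ give its adjoint. Example (b) now yields

$$s_{2m}(\Omega_n[h_1]-A_n[h_1])\le2\inf_R\|h_1-R\|_\infty\le cV(m+1)^{-l-1}.$$

For the second part, let $X$ be the Toeplitz matrix generated by $(z^n-1)h_2$. It is an integral of rank one matrices, so its trace norm is at most $cn\|h_2\|_{L^1}\le cVn^{-l}$. The lower triangular part of the Hermitian matrix $S_n[h_2]-A_n[h_2]$ is the triangular truncation of a corner block of $X$, or the average of two such truncations when $n$ is even. Triangular truncation $\mathcal T$ has weak type $(1,1)$: $s_j(\mathcal TZ)$ is at most an absolute constant times the trace norm of $Z$ divided by $j+1$; see [1, (8.1)]. For $j<n$ this gives the bound $cVn^{-l}/(j+1)\le cV(j+1)^{-l-1}$. $\square$

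**Theorem 5.** *Let $f$ be positive with $f^{(l)}$ absolutely continuous, $l\ge1$. Put $L=\|(\log f)^{(l+1)}\|_{L^1}$ and $\Lambda=L+L^{1/(l+1)}$. There is an $n_0$, depending on $f$ and $l$, such that for all $n\ge n_0$ and $k\ge1$ Strang's circulant gives*

$$\|e_k\|\le\Big(\frac{c\Lambda}k\Big)^{(l+1)k}\|e_0\|,$$

*where $c$ depends only on $l$.*

**Proof:** We may assume $L>0$, since otherwise $S_n=A_n$. The function $f$ is in the Wiener class, so $S_n$ is positive definite for large $n$ by [2, Theorem 1].

Choose a real trigonometric polynomial $f_1$, of degree $m$ say, with $\|(f-f_1)^{(l+1)}\|_{L^1}\le Lf_{\min}$. For $n>2m$ the matrix $S_n[f_1]-A_n[f_1]$ has rank at most $2m$. Since $A_n\ge f_{\min}I$, Lemma 4 applied to $f-f_1$ gives

$$\delta_j(S_n)\le cL(j+1)^{-l-1},\qquad\forall j\ge4m.$$

For the finitely many remaining $j$, a comparison of entries shows that

$$\|S_n-A_n-G_n-G_n^*\|_2\le2\sum_{|k|\ge n/2}|a_k|\to0.$$

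Hence $\delta_j(S_n)\le2\rho_{\lfloor j/2\rfloor}+o(1)$ as $n\to\infty$. By (9) and example (b), we conclude that $\delta_j(S_n)\le(c\Lambda/(j+1))^{l+1}$ for all $j$ once $n$ is large. Lemma 3 completes the proof. $\square$

## 5. The Optimality of $C_n$.

The canonical correlations in Theorem 1 cannot be avoided by a better choice of circulant.

**Theorem 6.** *Let $f\ge0$ be integrable and not almost everywhere zero. For each $n$, let $K_n$ be any Hermitian circulant of order $n$. Then*

$$\liminf_{n\to\infty}\delta_j(K_n)\ge\tfrac12\rho_{2j},\qquad\forall j\ge0.$$

**Proof:** Fix $m>2j$ and let $n\ge2m$. For polynomials $u,v$ of degree less than $m$, put

$$x=u+z^mv,\qquad y=v+z^{n-m}u.$$

These vectors are cyclic shifts of each other, so $x^*K_nx=y^*K_ny$. Since $a_k\to0$, we have $\|y\|^2=(1+o(1))(\|u\|^2+\|v\|^2)$ as $n\to\infty$, uniformly in $u$ and $v$.

Let $\delta=\delta_j(K_n)$. The inequality $|w^*(K_n-A_n)w|\le\delta\|w\|^2$ holds on a subspace of codimension at most $j$. Requiring both $x$ and $y$ to lie in it, we get

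$$(1-\delta)\|y\|^2\le(1+\delta)\|x\|^2$$

on a subspace of pairs $(u,v)$ of codimension at most $2j$.

On the other hand, the first $2j+1$ pairs of singular vectors of $A_m^{-1/2}G_mA_m^{-1/2}$ give a $(2j+1)$-dimensional space of pairs on which

$$\|x\|^2\le(1-\rho_{2j}^{(m)})(\|u\|^2+\|v\|^2).$$

The two spaces have a nonzero pair in common. Hence $\rho_{2j}^{(m)}\le2\delta/(1+\delta)+o(1)$. Let $n\to\infty$, and then $m\to\infty$. $\square$

Thus, for every such $f$ and every $j$,

$$\tfrac12\rho_{2j}\le\liminf_{n\to\infty}\,\inf_{K}\delta_j(K)\le\sup_n\delta_j(C_n)\le2000\,\rho_{\lfloor j/60\rfloor},$$

where $K$ ranges over the Hermitian circulants of order $n$.

*Remark:* The exponent in (9) is also sharp. For $0<\epsilon\le1$, the function $g=\epsilon\cos N\theta$ lies in $\mathcal R(\alpha,L)$ with $L=\epsilon N^\alpha$. For $f=e^g$ we have $A_N=a_0I$ and $G_N=a_NI$, so $\rho_{N-1}\ge a_N/a_0\ge\epsilon/3=LN^{-\alpha}/3$. These optimality statements concern eigenvalues. We do not claim a matching lower bound on $\|e_k\|$ for each $f$, since repeated outliers can make the iteration faster than (8) predicts.

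## References

1. Aleksandrov, A. and Peller, V., *Triangular Projection on $S_p$, $0<p<1$, and Related Inequalities*, arXiv:2207.02975 (2022).
2. Chan, R., *Circulant Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Matrix Anal. Appl., V10 (1989), pp. 542-550.
3. Chan, R. and Ng, M., *Conjugate Gradient Methods for Toeplitz Systems*, SIAM Review, V38 (1996), pp. 427-482.
4. Chan, R. and Strang, G., *Toeplitz Equations by Conjugate Gradients with Circulant Preconditioner*, SIAM J. Sci. Stat. Comp., V10 (1989), pp. 104-119.
5. Chan, R. and Yeung, M., *Circulant Preconditioners for Toeplitz Matrices with Positive Continuous Generating Functions*, Math. Comp., V58 (1992), pp. 233-240.
6. Chan, R. and Yeung, M., *Jackson's Theorem and Circulant Preconditioned Toeplitz Systems*, J. Approx. Theory, V70 (1992), pp. 191-205.
7. Chan, R., Yip, A. and Ng, M., *The Best Circulant Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Numer. Anal., V38 (2000), pp. 876-896.
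8. DeVore, R. and Lorentz, G., *Constructive Approximation*, Springer, Berlin, 1993.
9. Helson, H. and Sarason, D., *Past and Future*, Math. Scand., V21 (1967), pp. 5-16; addendum by D. Sarason, V30 (1972), pp. 62-64.
10. Jewell, N. and Bloomfield, P., *Canonical Correlations of Past and Future for Time Series: Definitions and Theory*, Ann. Statist., V11 (1983), pp. 837-847.
11. Ku, T. and Kuo, C., *Spectral Properties of Preconditioned Rational Toeplitz Matrices*, SIAM J. Matrix Anal. Appl., V14 (1993), pp. 146-165.
12. Oseledets, I. and Tyrtyshnikov, E., *A Unifying Approach to the Construction of Circulant Preconditioners*, Lin. Alg. Appl., V418 (2006), pp. 435-449.
13. Paulsen, V., *Every Completely Polynomially Bounded Operator Is Similar to a Contraction*, J. Funct. Anal., V55 (1984), pp. 1-17.
14. Peller, V., *Hankel Operators and Their Applications*, Springer, New York, 2003.
15. Popov, V., *Uniform Rational Approximation of the Class $V_r$ and Its Applications*, Acta Math. Acad. Sci. Hungar., V29 (1977), pp. 119-129.
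16. Potts, D. and Steidl, G., *Preconditioners for Ill-Conditioned Toeplitz Matrices*, BIT, V39 (1999), pp. 513-533.
17. Strang, G., *A Proposal for Toeplitz Matrix Calculations*, Studies in App. Math., V74 (1986), pp. 171-176.
18. Tilli, P., *A Note on the Spectral Distribution of Toeplitz Matrices*, Linear and Multilinear Algebra, V45 (1998), pp. 147-159.
19. Trefethen, L., *Approximation Theory and Numerical Linear Algebra*, in Algorithms for Approximation II, Chapman and Hall, London, 1990, pp. 336-360.
20. Winther, R., *Some Superlinear Convergence Results for the Conjugate Gradient Method*, SIAM J. Numer. Anal., V17 (1980), pp. 14-17.
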